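# When Is Prior Diversity Harmless? A Graphical Characterization of Root-$n$ Inference with Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) for causal inference are pretrained on increasingly diverse priors. Existing theory suggests that diversity slows their posteriors down unless the nuisance functions can be learned quickly. We determine when this happens for priors that draw the mechanisms of a causal model independently. The graph may contain hidden confounders, the covariate space is arbitrary, and the mechanisms are restricted only by positivity.

First, we show that the posterior of an interventional mean has prior-averaged concentration rate $n^{-1/2}$ under *every* such prior if and only if a graphical criterion holds. The criterion is strictly stronger than identifiability. Every identifiable effect has rate $n^{-1/4}$, and this exponent cannot be improved. Second, under the same criterion, and only under it, label correction gives the Bernstein–von Mises property at prior-typical truths for every such prior. No nuisance-rate or Donsker condition is needed. Finally, under this criterion, evaluation on a different prior adds squared error of order at most $\mathrm{KL}/n$, which is sharp up to $n^{\varepsilon}$.

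## 1 Introduction

A *prior-data fitted network* (PFN) learns from simulated datasets to return a posterior distribution in one forward pass (Müller et al., 2022). Causal foundation models apply this idea to interventional targets (Balazadeh et al., 2025; Robertson et al., 2025; Ma et al., 2026). Their simulators commonly fix a graph and then draw a random mechanism for each node.

Melnychuk et al. (2026a) asked how quickly the resulting posteriors concentrate. They bounded the error of a standard PFN by that of the nuisance posteriors, which can deteriorate as the prior becomes more diverse. They also proposed two corrections. These recover root-$n$ inference provided that a second-order remainder is $o(n^{-1/2})$ and an empirical-process term is negligible. Such conditions are hard to check for a simulator, and no estimator is uniformly consistent over unrestricted mechanisms (Robins & Ritov, 1997). This leaves three questions:

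> ① For which causal effects can prior diversity slow down a PFN, and by how much?
>
> ② When does debiasing give valid inference without conditions on nuisance rates?
>
> ③ What is lost when the mechanisms are dependent at test time?

We answer them for priors with independent mechanisms, on every acyclic graph with hidden variables. We make three contributions.

① Let $Y^*$ be the set of variables that influence the outcome after the intervention. Classically, an effect is identifiable exactly when no *single district* of $Y^*$ carries an obstruction called a hedge. We prove that **the root-$n$ rate holds under every prior exactly when $Y^*$ as a whole carries no hedge**. For the remaining identifiable effects, some prior forces every estimator to be polynomially slower. No prior forces a rate slower than $n^{-1/4}$, and the exponent $1/4$ is sharp.

② We prove that the same criterion is necessary and sufficient for label correction to give the Bernstein–von Mises property at prior-typical truths under every prior.

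③ Under this criterion, we bound the risk on an arbitrary evaluation prior by a multiple of $(1+\mathrm{KL})/n$. Already for the average treatment effect, no estimator improves on this bound by a power of $n$.

The constants in our upper bounds do not depend on the covariate dimension or on the smoothness or entropy of the prior. We use three running examples: (A) the average treatment effect, (B) the front-door effect, and (C) a joint effect on two outcomes.

## 2 Related Work

**Semi-parametric inference with PFNs.** Balazadeh et al. (2025) and Ma et al. (2026) study consistency. Melnychuk et al. (2026a,b) adapt the corrections of Ray & van der Vaart (2020) and Yiu et al. (2025) under nuisance-rate conditions, and Zhang (2026) also studies corrected labels. Yan et al. (2026) prove efficiency at prior-typical truths for general estimands and trained networks. Their priors are close to sieves of dimension $o(n^{1/3})$, which calls for smoothness above $3/2$ times the data dimension. We treat interventional means and idealized networks, with no restriction on complexity.

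**Priors with independent mechanisms.** These priors express parameter independence (Spiegelhalter & Lauritzen, 1990) and the independence of causal mechanisms (Janzing & Schölkopf, 2010). Robins & Ritov (1997) observed that they make the posterior ignore the propensity score. Linero (2024) showed that they can concentrate on weakly confounded models. Ritov et al. (2014) noted that configurations unfavorable to Bayes have small prior probability. They also proved root-$n$ consistency at prior-typical truths *when a uniformly root-$n$ consistent estimator exists*. Our models admit no such estimator.

**Graphs with hidden variables.** Identification was settled by Tian & Pearl (2002), Shpitser & Pearl (2006), and Huang & Valtorta (2006). Jung et al. (2021) and Bhattacharya et al. (2022) construct estimators that rely on accurate nuisance models. Our criterion is an iterated form of the Tian–Pearl condition, which Bhattacharya et al. call primal fixability. To our knowledge, its equivalence with a concentration rate is new, as is the exponent $1/4$.

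## 3 Preliminaries

**Notation.** We write $\mathcal D_n=(Z_1,\dots,Z_n)$ for an i.i.d. dataset, $P_n$ for its sample mean, and $\mathrm{BB}_n$ for its mean under independent $\mathrm{Dir}(1,\dots,1)$ weights. The $L_p$-norm of a random variable is $\|\cdot\|_p$, and $[M]=\{1,\dots,M\}$.

**Problem setup.** Fix a directed acyclic graph with a set $V$ of $d$ observed vertices and finitely many hidden root nodes. An additional observed covariate $X$ is a parent of every $v\in V$. A row of data is $Z=(X,(Z_v)_{v\in V})$. All state spaces are standard Borel. Each $v$ has a reference probability measure $\nu_v$, and $\nu=\bigotimes_v\nu_v$.

A causal model $\theta$ consists of one *mechanism* per node:

- the law $P_X$ of the covariate;
- the law of each hidden node;
- for each $v\in V$, a conditional $\nu_v$-density $k_v$ given its parents.

Each mechanism is indexed measurably by a standard Borel parameter. For $T\subseteq V$, define
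$$Q_T(x,z)=\mathbb E_U\prod_{v\in T}k_v\big(z_v\mid x,z_{\mathrm{pa}(v)},U_{\mathrm{pa}(v)}\big),\qquad P^T_\theta=Q_T\cdot(P_X\otimes\nu),$$
where $U$ collects the hidden nodes. Thus $P_\theta^T$ is the law of a row when the vertices outside $T$ are randomized according to $\nu$. The observed law is $P_\theta=P^V_\theta$.

**Definition 1 (IM prior).** A prior $\Pi$ has *independent mechanisms* (IM) if the mechanisms are mutually independent under $\Pi$ and, almost surely, $\kappa\le Q_V\le1/\kappa$. Here $\kappa\in(0,1)$ is a fixed positivity constant.

Nothing is assumed about $P_X$. The laws of hidden nodes may be random, as happens when some nodes of a random network are left unobserved. Fixed noise laws are a special case.

**Inferential targets.** For disjoint sets $A,Y\subseteq V$ and a function $|f|\le1$, the target is
$$\psi(\theta)=\mathbb E_{P_\theta^{V\setminus A}}\big[f(X,Z_A,Z_Y)\big].$$
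For finite-valued treatments, this includes point interventions and their contrasts, up to scaling.

Let $Y^*$ be the set of vertices with a directed path to $Y$ that avoids $A$, including $Y$ itself. Integrating out the other vertices gives
$$\psi(\theta)=\langle f,Q_{Y^*}\rangle, \tag{1}$$
where $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P_X\otimes\nu)$.

We write $v\leftrightarrow w$ if $v$ and $w$ share a hidden parent. A set is *connected* if it is connected by such edges between its own members. The *districts* of a set are its connected components.

***Example A** (Average treatment effect, ATE).* The graph is $A\to Y$, with $A\in\{0,1\}$, uniform $\nu_A$, and $|Y|\le1$. The choice $f=(2a-1)y$ gives half the ATE.

***Example B** (Front-door effect).* The graph is $A\to W\to Y$ with $A\leftrightarrow Y$. Here $Y^*=\{W,Y\}$.

***Example C** (Two outcomes).* The graph is
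$$W\to A\to Y_1,\qquad Y_1\leftrightarrow W\leftrightarrow Y_2\leftrightarrow A,$$
and the target is $\mathbb E[Y_1Y_2\mid \mathrm{do}(A=1)]$. It is identified as the mean over $X$ of
$$\mathbb E[Y_2\mid X]\cdot\mathbb E\big[\mathbb E[Y_1\mid A=1,W,X]\mid X\big].$$

**Amortized Bayesian inference with PFNs.** As in Melnychuk et al. (2026a), an *idealized PFN* returns the exact conditional law of its training label given $\mathcal D_n$. Throughout, $\theta\sim\Pi$, $\mathcal D_n\sim P_\theta^{\otimes n}$, and $\theta'$ is an independent draw from the posterior. A standard PFN returns the law of $\psi(\theta')$. Its prior-averaged squared concentration error is
$$\mathcal R(\Pi,n)=\mathbb E\big(\psi(\theta')-\psi(\theta)\big)^2,$$
which is twice the Bayes risk.

**Bayesian self-consistency.** The pairs $(\theta,\mathcal D_n)$ and $(\theta',\mathcal D_n)$ have the same law. Hence, for every functional $g$ and every possibly randomized estimator $\hat g$,
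$$\|g(\theta')-g(\theta)\|_p\le2\,\|\hat g-g(\theta)\|_p. \tag{2}$$

## 4 Causal Inference with PFNs under Independent Mechanisms

The three subsections address questions ①–③ in turn. The proofs are in Appendix A.

### 4.1 Concentration Rates

**Definition 2 (Hedge over a set).** A *hedge over* $B\subseteq V$ is a connected set $S\not\subseteq B$ in which every vertex of $S\setminus B$ has a child in $S$.

By acyclicity, every vertex of a hedge has a directed path to $B$ inside it. For connected $B$, this is the obstruction of Shpitser & Pearl (2006): the effect is identifiable if and only if there is no hedge over any district of $Y^*$. We also apply the definition to $Y^*$ itself, which need not be connected.

**Theorem 1 (Rates that hold for every prior).** *There is a constant $C=C(d,\kappa)$ such that the following hold for all state spaces, all $|f|\le1$, all IM priors, and all $n\ge1$.*

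*(a) If there is no hedge over $Y^*$, then*
$$\mathbb E\exp\big\{n(\psi(\theta')-\psi(\theta))^2/C\big\}\le2,\qquad\text{and hence}\qquad\mathcal R(\Pi,n)\le C/n.$$

*(b) If there is no hedge over any district of $Y^*$, then $\mathcal R(\Pi,n)\le C/\sqrt n$.*

**Theorem 2 (Lower bounds for every estimator).** *Let $\kappa\le4^{-d}$. In each case below, there are state spaces, a function $f$, and an IM prior, none depending on $n$, such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \mathbb P\big(|\hat\psi(\mathcal D_n)-\psi(\theta)|\ge\delta_n\big)>0.$$

*(a) There is a hedge over $Y^*$, and $\delta_n=n^{-1/2+1/(12d^2)}$.*

*(b) The graph and target are those of Example C, and $\delta_n=n^{-1/4-\varepsilon}$ for any given $\varepsilon>0$.*

*(c) There is a hedge over a district of $Y^*$, and $\delta_n$ is a small positive constant.*

Part (c) is classical non-identifiability, included for completeness. Together, the two theorems classify all graphs:

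| Graphical condition | Worst-case order of $\mathcal R(\Pi,n)^{1/2}$ over IM priors |
|---|---|
| No hedge over $Y^*$ | $n^{-1/2}$ |
| A hedge over $Y^*$, but none over a district | Polynomially slower than $n^{-1/2}$, never slower than $n^{-1/4}$ |
| A hedge over a district | No concentration |

The lower bounds apply to all estimators, so they also apply to PFNs with label or prior correction.

**Remark 1 (Checking the criterion).** There is no hedge over $Y^*$ exactly when the vertices of $V\setminus Y^*$ can be deleted one at a time, each having no child in its own district of the remaining graph. Indeed, no vertex of a hedge can be the first of that hedge to be deleted. Conversely, if deletion gets stuck, the district of any remaining vertex outside $Y^*$ is a hedge.

***Example A.*** There is no hedge, and the reason for the root-$n$ rate is short. Revealing $P_X$ and the propensity score does not change the posterior of the outcome mechanism. Once they are revealed, inverse probability weighting has error $O(n^{-1/2})$, and (2) transfers this bound to the posterior. The posterior's indifference to the propensity score is therefore what gives the rate.

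***Example B.*** The only child of $A$ lies outside its district, so the rate is $n^{-1/2}$. The same rate holds in every graph without hidden variables, and for every identifiable effect with connected $Y^*$.

***Example C.*** Neither $\{Y_1\}$ nor $\{Y_2\}$ carries a hedge, but all four vertices form a hedge over $\{Y_1,Y_2\}$. Each interventional mean therefore has rate $n^{-1/2}$, while the mean of the product has worst-case exponent exactly $1/4$.

**Interpretation.** Part (a) of Theorem 1 iterates the argument of Example A. We reveal the mechanisms of all other districts and remove their influence from the data by rejection sampling. A hedge is where this recursion stops. On a hedge, independent mechanisms can imitate, in the data, a weak dependence between the mechanisms of $Y^*$. A real dependence would shift the target and the imitation does not, which gives Theorem 2(a). For Theorem 1(b), we compress each district factor to $K$ linear statistics. Compression costs $1/K$ in squared error and learning the statistics costs $K/n$.

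**Remark 2 (Outcomes and trained networks).** For the mean of a childless outcome $Y\in[-1,1]$, Theorem 1 needs positivity only for the other vertices. To see this, replace $Y$ by a random sign with mean $Y/2$ and use (2). For the ATE, strong overlap is thus enough. If a trained network has excess log-loss $\epsilon$, Pinsker's inequality shows that its prior-averaged tail probabilities differ from the idealized ones by at most $\sqrt{\epsilon/2}$.

**Remark 3 (Other smooth targets can fail).** Theorem 1 does not extend to the overlap-weighted ATE. Let $X$ be uniform on $[0,1]$, with conditional effect $1/2$ on the left half and $0$ on the right. Let the propensity score be $1/2$ on the right. On the left, a fair coin makes it either $1/2$ everywhere or $1/2\pm1/4$, with independent signs on $M$ equal cells. The target is $1/4$ or $3/14$, respectively, and the two cases are indistinguishable when $M\gg n^2$.

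### 4.2 Asymptotic Properties of Debiased PFNs

The label-corrected PFN of Melnychuk et al. (2026a) returns the conditional law of
$$\tilde\psi=\psi(\theta')+\mathrm{BB}_n\phi_{\theta'}$$
given $\mathcal D_n$, where $\phi_\theta$ is an influence function of $\psi$. Let $d_{\mathrm{BL}}$ denote the bounded-Lipschitz distance.

**Theorem 3 (Bernstein–von Mises property without rate conditions).**

*(a) Suppose that there is no hedge over $Y^*$. Then $\psi$ has a bounded influence function $\phi_\theta$, given by (6)–(7), such that for every IM prior*
$$\mathbb E\,d_{\mathrm{BL}}\Big[\mathcal L\big(\sqrt n(\tilde\psi-\psi(\theta))\mid\theta,\mathcal D_n\big);\ N\big(\sqrt nP_n\phi_\theta,\ P_\theta\phi_\theta^2\big)\Big]\longrightarrow0. \tag{3}$$

*(b) Suppose that there is a hedge over $Y^*$. In the setting of Theorem 2(a), no randomized estimator $\tilde\psi$ satisfies (3), for any choice of mean-zero $\phi_\theta\in L_2(P_\theta)$.*

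If $P_\theta\phi_\theta^2>0$ almost surely, (3) implies that the frequentist coverage of equal-tailed intervals, as a function of $\theta$, tends to the nominal level in $\Pi$-probability. When the observed model is locally nonparametric, as in Example A, the influence function is unique. The variance in (3) is then the efficiency bound.

Theorem 3 of Melnychuk et al. (2026a) concerns a fixed truth and assumes a negligible remainder and stochastic equicontinuity. Part (a) concerns prior-typical truths and needs neither assumption. The nuisance posteriors may concentrate arbitrarily slowly.

### 4.3 Dependent Mechanisms at Test Time

Let $r_n(\theta)=\mathbb E[(\psi(\theta')-\psi(\theta))^2\mid\theta]$ be the frequentist risk of the standard PFN trained on $\Pi$.

**Theorem 4 (Cost of prior shift).**

*(a) Suppose that there is no hedge over $Y^*$. For every IM prior $\Pi$, every evaluation prior $\check\Pi$, and every $t\ge0$,*
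$$\int r_n\,d\check\Pi\le C\,\frac{1+\mathrm{KL}(\check\Pi\,\|\,\Pi)}{n},\qquad \Pi\Big(r_n>C\,\frac{1+t}n\Big)\le e^{-t}.$$

*(b) Consider the ATE with $\kappa\le1/4$, and fix $\varepsilon>0$. There are $c,J_0>0$ with the following property. For all large $n$ and all $J\in[J_0,n]$, there are an IM prior $\Pi$ and a prior $\check\Pi$ with $\mathrm{KL}(\check\Pi\|\Pi)\le J$, such that every estimator has mean squared error at least $cJ/n^{1+\varepsilon}$ under $\check\Pi$.*

Without a hedge, truths with polynomially slower rates thus have prior mass at most $\exp(-n^{c})$ for some $c>0$. This agrees with the design of the ATE experiment in Melnychuk et al. (2026a). Its training prior draws the propensity score independently of the outcome regressions, and its slow rates appear on an evaluation prior that couples them.

## 5 Conclusion

For priors with independent mechanisms, the graph decides whether diversity can prevent root-$n$ inference, and the criterion differs from identifiability.

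**Limitations.** Our guarantees hold on average over a prior or outside a set of small prior mass. By Robins & Ritov (1997), they cannot be uniform over all truths. The constants may grow quickly with $d$ and $1/\kappa$, and we do not bound the cost of training. In the intermediate class, we determine the worst exponent over all graphs but not the exponent of each graph. Theorem 2(a,b) uses random laws for the hidden nodes, and we do not claim these lower bounds when those laws are fixed.

## A Theoretical Results

### A.1 Factorization

The *block* of $T\subseteq V$ consists of the mechanisms of its vertices and of their hidden parents. It determines $Q_T$. We use three facts that go back to Tian & Pearl (2002).

**(F1)** Suppose that $T'\subseteq T$ contains every parent in $T$ of its vertices. Integration in reverse topological order gives $Q_{T'}=\int Q_T\,d\nu_{T\setminus T'}$. Hence replacing the coordinates in $T\setminus T'$ by fresh draws from $\nu$ turns a row from $P_\theta^T$ into a row from $P_\theta^{T'}$.

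**(F2)** The districts $T_1,\dots,T_m$ of $T$ have disjoint blocks, and $Q_B=\prod_iQ_{B\cap T_i}$ for every $B\subseteq T$.

**(F3)** Suppose that $\kappa\le Q_T\le1/\kappa$, and order $T$ topologically. Under $P_\theta^T$, the pair $(X,Z_{V\setminus T})$ has law $P_X\otimes\nu_{V\setminus T}$. Given this pair and the earlier vertices of $T$, the variable $Z_v$ has density
$$q_v=Q_{T_{\le v}}/Q_{T_{<v}}\in[\kappa^2,\kappa^{-2}].$$
By (F2), for $v\in T_i$ this ratio depends only on the block of $T_i$, and $Q_{T_i}=\prod_{v\in T_i}q_v$.

Call a pair $B\subseteq T$ *hedge-free* if $T$ contains no hedge over $B$. For such a pair, one of the following cases applies, since otherwise $T$ itself is a hedge. We always use the first that applies.

- **(R1)** $T=B$.
- **(R2)** The set $T'$ of vertices with a directed path to $B$ inside $T$ (including $B$) is smaller than $T$. Then $B\subseteq T'$ is hedge-free.
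- **(R3)** $T$ has districts $T_1,\dots,T_m$ with $m\ge2$. Then each pair $B_i:=B\cap T_i\subseteq T_i$ is hedge-free.

Suppose that $\kappa\le Q_T\le 1/\kappa$. Induction on $|T|$ shows that $Q_B$ is computed from $Q_T$ by integrals, products and ratios, and is bounded by a constant depending on $(d,\kappa)$.

In case (R3), let $\theta_{-i}$ denote all mechanisms outside the block of $T_i$, and put
$$O_i=\prod_{l\ne i}Q_{T_l}\ge\kappa^{2d},\qquad f_i=f\prod_{l\ne i}Q_{B_l}.$$
Both are determined by $\theta_{-i}$, and $\langle f,Q_B\rangle=\langle f_i,Q_{B_i}\rangle$.

By *thinning* we mean keeping a row $z$ with probability $\kappa^{2d}/O_i(z)$. A row from $P_\theta^T$ is kept with probability exactly $\kappa^{2d}$, and a kept row has law $P_\theta^{T_i}$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $B\subseteq T$ be hedge-free and let $P_X$ be fixed. Let the other mechanisms be independent, with $\kappa\le Q_T\le1/\kappa$ almost surely. Suppose that the data are a $\mathrm{Bin}(n,q)$ number of i.i.d. rows from $P_\theta^T$, and let $\theta'$ be a posterior draw. For every fixed $f$, the variable $\Delta=\langle f,Q_B(\theta')-Q_B(\theta)\rangle$ satisfies*
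$$\|\Delta\|_2\le C\|f\|/\sqrt n,\qquad\|\Delta\|_p\le C\|f\|_\infty\sqrt{p/n}\quad(p\ge2),$$
*where $C=C(d,\kappa,q)$.*

*Proof.* We use induction on $|T|$, simultaneously for all priors and all $\kappa$ and $q$.

*Case (R1).* The estimator $(nq)^{-1}\sum_t f(Z_t)$ is unbiased. It is an average of $n$ i.i.d. terms, each with variance at most $\|f\|^2/(\kappa q)$ and absolute value at most $\|f\|_\infty/q$. Both bounds follow from (2), the second with Hoeffding's inequality.

*Case (R2).* Convert the rows to rows from $P_\theta^{T'}$ by (F1). Draw from the posterior given the converted rows, and use this draw as the estimator in (2). The induction hypothesis bounds its error.

*Case (R3).* The prior and the likelihood both factorize over the blocks, so the posterior does too. Pass from $\theta$ to $\theta'$ by changing one block at a time.

The $i$th increment has the same law as $\langle f_i,Q_{B_i}(\tilde\theta)-Q_{B_i}(\theta)\rangle$, where $\tilde\theta$ is $\theta$ with block $i$ redrawn from its posterior. By the factorization, this is also the posterior of block $i$ given the data *and* $\theta_{-i}$.

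Condition on $\theta_{-i}$. The prior is still a product, $f_i$ is a fixed function with $|f_i|\le C|f|$, and thinning can be carried out. It produces a $\mathrm{Bin}(n,q\kappa^{2d})$ number of rows from $P_\theta^{T_i}$. Use a posterior draw given these rows as the estimator in (2). The induction hypothesis bounds the increment uniformly in $\theta_{-i}$. Summing over $i$ completes the proof. ∎

**Removing the covariate law.** Given $(P_X,\mathcal D_n)$, the posterior of the other mechanisms has density proportional to $\prod_tQ_V(Z_t)$ with respect to their prior. This does not involve $P_X$, so they are independent of $P_X$ under the posterior.

Pass from $\theta$ to $\theta'$ by first redrawing $P_X$ and then the rest. Given the rest, $\psi$ is the $P_X$-mean of a known function bounded by one. By (2) and Hoeffding's inequality, the first increment has $L_p$-norm at most $C\sqrt{p/n}$. For the second increment we may condition on $P_X$. It therefore suffices to treat fixed $P_X$.

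**Proof of part (a).** Apply Lemma 1 to (1), with $T=V$, $B=Y^*$ and $q=1$. The bounds $\|\Delta\|_p\le C\sqrt{p/n}$ give the exponential moment by expanding the exponential series. ∎

Part (b) needs a compression that is both bounded and stable. We use an energy-increment argument in the style of Frieze & Kannan (1999) and Trevisan et al. (2009), with a strongly convex penalty that supplies stability.

**Lemma 2.** *Let $F$ be a random element of $\mathcal C=\{h\in L_2(P_X\otimes\nu):0\le h\le\Gamma\}$, and let $K\ge1$ be an integer. There are deterministic unit vectors $e_1,\dots,e_k$ with $k\le K$, and a deterministic map $h\mapsto\bar h$ from $\mathcal C$ to itself, such that*
$$\mathbb E\langle e,F-\bar F\rangle^2\le2\Gamma^2\|e\|^2/K\quad\text{for all }e, \tag{4}$$
$$\|\bar h-\bar h'\|^2\le\tfrac14\sum_{i\le k}\langle e_i,h-h'\rangle^2\quad\text{for all }h,h'\in\mathcal C. \tag{5}$$

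*Proof.* Given a list of unit vectors $e_i$, let $\bar h$ be the minimizer over $g\in\mathcal C$ of
$$J_h(g)=\|g\|^2+\sum_i\langle e_i,g-h\rangle^2.$$
Adding the first-order optimality conditions for $\bar h$ and $\bar h'$ gives
$$\|\bar h-\bar h'\|^2+\sum_i\langle e_i,\bar h-\bar h'\rangle^2\le\sum_i\langle e_i,\bar h-\bar h'\rangle\langle e_i,h-h'\rangle.$$
The inequality $ab\le a^2+b^2/4$ now yields (5) for every list.

Start with the empty list. The energy $\mathbb E J_F(\bar F)$ always lies in $[0,\Gamma^2]$, because $g=F$ is feasible. If a unit vector $e$ violates (4), append it to the list. By strong convexity, every $g\in\mathcal C$ satisfies
$$J_F(g)+\langle e,g-F\rangle^2\ge J_F(\bar F)+\|g-\bar F\|^2+\langle e,g-F\rangle^2\ge J_F(\bar F)+\tfrac12\langle e,F-\bar F\rangle^2.$$
The energy therefore rises by more than $\Gamma^2/K$, so the process stops within $K$ steps. ∎

**Proof of part (b).** Let $B_1,\dots,B_m$ be the districts of $Y^*$, and put $F_j=Q_{B_j}(\theta)$ and $F_j'=Q_{B_j}(\theta')$. These functions are bounded by a constant $\Gamma$. The $F_j$ are independent, and $(F_j')_j$ has the same law as $(F_j)_j$. Apply Lemma 2 to each $F_j$, and use the same map for $F_j'$. Then
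$$\Big\langle f,\prod_jF_j-\prod_j\bar F_j\Big\rangle=\sum_j\Big\langle f\prod_{l<j}\bar F_l\prod_{l>j}F_l,\ F_j-\bar F_j\Big\rangle.$$
In the $j$th term, the left argument is bounded and independent of $F_j$. By (4), the sum has second moment at most $C/K$. The same bound holds for the primed family.

Each pair $B_j\subseteq V$ is hedge-free. Lemma 1 and (5) therefore give $\mathbb E\|\bar F_j-\bar F_j'\|^2\le CK/n$. By boundedness, $\langle f,\prod_j\bar F_j-\prod_j\bar F_j'\rangle$ has second moment at most $CK/n$.

Hence $\mathcal R(\Pi,n)\le C(1/K+K/n)$. Take $K=\lceil\sqrt n\,\rceil$. ∎

### A.3 Proof of Theorem 2

We begin with two reductions.

**One prior for all sample sizes.** Suppose that, for each large $\ell$, there is an IM prior with fixed $P_X$ under which every estimator based on $n_\ell$ rows errs by at least $\delta^{(\ell)}$ with probability at least $c$. Suppose also that $f$ and the state spaces of the vertices in $V$ do not depend on $\ell$.

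Let the covariate first select a level $\ell$ with probability $p_\ell\propto\ell^{-2}$, and draw the mechanisms of all levels independently. This is an IM prior with $\psi=\sum_\ell p_\ell\psi_\ell$. Once the other levels are revealed, any $n\le n_\ell$ rows can be simulated from $n_\ell$ rows of level $\ell$. Every estimator thus errs by at least $p_\ell\delta^{(\ell)}$ with probability at least $c$. For geometrically growing $n_\ell$, a polynomial lower bound loses only a factor of order $\log^2n$.

**Relaying a parity to the outcome.** In parts (a) and (c), every vertex carries two signs $(s_v,t_v)$, with uniform reference measure. Signs that we do not specify are fair and independent.

Fix $R\subseteq Y^*$, and let each $v\in Y^*\setminus Y$ point to one of its children in $Y^*$. For $v\in Y^*$, give $t_v$ the conditional mean
$$\tfrac12\,s_v^{\mathbf 1\{v\in R\}}\prod_{w\text{ points to }v}t_w.$$
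With $f=\prod_{y\in Y}t_y$, the target is $2^{-|Y^*|}$ times the interventional mean of $\prod_{v\in R}s_v$. The signs $t_v$ arise from the signs $s_v$ through a known channel. We may therefore ignore them and drop the constant factor.

All conditional means below lie in $[-1/2,1/2]$, so positivity holds with $\kappa=4^{-d}$.

#### Proof of part (a)

**Step 1: The models.** Let $S$ be a hedge over $Y^*$, let $R=S\cap Y^*$, and let $r=|R|$. Each $v\in S\setminus R$ selects a child in $S$. Write $\mathrm{in}(v)$ for the set of vertices that selected $v$.

These choices partition $S$ into trees $S_j$ with roots $j\in R$. At least one tree has a vertex other than its root. Also $\mathrm{in}(j)\subseteq A$ for $j\in R$, because a parent of $Y^*$ in $V\setminus Y^*$ belongs to $A$.

For an integer $N\ge2$, put
$$M=N^3,\qquad K=M^{2r(|S|-1)},\qquad n=NK.$$
Let $X=(k,c)$ be uniform on $[K]\times[M]$. We call $k$ the stratum and $c$ the cell. Each stratum has its own parameters $m_j\in[-1/4,1/4]$ for $j\in R$, and $\xi_v(c)\in\{\pm1\}$ for $v\in S$ and $c\in[M]$. In cell $c$, the sign $s_v$ has conditional mean
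$$m_v\mathbf 1\{v\in R\}+\tfrac14\,\xi_v(c)\prod_{p\in\mathrm{in}(v)}s_p.$$
The target is the average over the $K$ strata of
$$\Psi=\frac1M\sum_c\prod_{j\in R}\Big(m_j+\tfrac14\xi_j(c)\mathbf 1\{\mathrm{in}(j)=\emptyset\}\Big).$$

**Step 2: Three priors.** Under the law $G_0$, all parameters of a stratum are independent and uniform. Define
$$w(m)=\tfrac12\big(\tfrac1{16}-m^2\big),\qquad\chi_j(c)=\prod_{v\in S_j}\xi_v(c),\qquad H_j=4^{|S_j|}\,w(m_j)\sum_c\chi_j(c).$$
With $\rho=4^{-|S|}K^{-1/2}$, set
$$dG_1=\Big(1+\rho\prod_jH_j\Big)dG_0,\qquad dG_2=\Big(1+\rho\prod_jm_j\Big)dG_0.$$
Let $\Pi_i$ draw the strata independently from $G_i$. We claim that $G_1$ is a probability law and that $(\Pi_0+\Pi_1)/2$ is induced by an IM prior. The prior $\Pi_2$ serves only for comparison.

The construction uses parities on a spanning tree, as in Shpitser & Pearl (2006) and Evans (2018). Fix a spanning tree of $S$ made of edges $\leftrightarrow$. In each stratum, each edge $e$ receives an independent uniform seed $(c^e,\epsilon_e)\in[M]^R\times\{\pm1\}$. A common hidden parent of its endpoints stores the seed, in the sense that its law is a point mass at the seeds assigned to it.

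Each root $j$ draws $m_j$ privately. A vertex $v\in S_j$ is *active* if all its incident edges carry the same tuple $(c_l)_{l\in R}$. To be active, the root $j$ must also win a private coin toss with success probability $w(m_j)$. An active vertex $v\in S_j$ sets $\xi_v(c_j)=\prod_{e\ni v}\epsilon_e$. All other values $\xi_v(c)$ are private fair signs. Each mechanism uses only its own randomness and the values of its parents, so this prior is IM.

The vertex parities $\prod_{e\ni v}\epsilon_e$ are uniform subject to having product one. If some vertex is inactive, all the $\xi_v(c)$ are therefore independent and uniform.

If all vertices are active, all edges carry one tuple $(c_j)_j$. Given $m$, each tuple arises in this way with probability $K^{-1/2}\prod_jw(m_j)$. The signs then have density $1+\prod_j\chi_j(c_j)$. Summing over tuples gives exactly $G_1$.

Finally, let one vertex toss a further fair coin and, on tails, stay inactive in all strata. This gives $(\Pi_0+\Pi_1)/2$.

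**Step 3: The data cannot distinguish $\Pi_1$ from $\Pi_2$.** Condition on the covariates and consider one stratum. Let $n_c$ be its cell counts, and let $\tau=\sum_c(n_c-1)_+$.

Under $G_0$, different trees have independent parameters and data. The likelihood ratios of the stratum's data under $G_1$ and $G_2$, relative to $G_0$, are therefore $1+\rho\prod_j\alpha_j$ and $1+\rho\prod_j\beta_j$, where
$$\alpha_j=\mathbb E_0[H_j\mid\text{data}],\qquad\beta_j=\mathbb E_0[m_j\mid\text{data}].$$

Fix $j$. Let $\Lambda_c$ be the likelihood of the signs of $S_j$ in cell $c$, and let $\bar\Lambda_c=\mathbb E_\xi\Lambda_c$. Since $w'(m)=-m$ and $w(\pm1/4)=0$, integration by parts gives
$$\int m\prod_c\bar\Lambda_c\,dm=\int w(m)\,\partial_m\prod_c\bar\Lambda_c\,dm.$$
Consequently,
$$\alpha_j-\beta_j=\mathbb E_0\bigg[w(m_j)\sum_c\frac{4^{|S_j|}\,\mathbb E_\xi[\chi_j(c)\Lambda_c]-\partial_m\bar\Lambda_c}{\bar\Lambda_c}\ \bigg|\ \text{data}\bigg].$$
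We bound the terms of this sum according to the cell count.

- An empty cell contributes zero.
- A cell with one row has $\bar\Lambda_c=1+m_js_j$. Moreover,
$$4^{|S_j|}\,\mathbb E_\xi[\chi_j(c)\Lambda_c]=\prod_{v\in S_j}\Big(s_v\prod_{p\in\mathrm{in}(v)}s_p\Big)=s_j,$$
because every sign other than the root's occurs twice. Such a cell also contributes zero.
- Any other cell contributes at most $4^{|S_j|}+2n_c$ in absolute value.

Thus $|\alpha_j-\beta_j|\le C\tau$. Since $|\beta_j|\le1/4$ and $\tau$ is an integer, $|\prod_j\alpha_j-\prod_j\beta_j|\le C\tau^r$. The $\chi^2$-divergence between the two data laws in this stratum is at most $C\rho^2\tau^{2r}$.

Given the stratum size $N'\sim\mathrm{Bin}(n,1/K)$, the variable $\tau$ is stochastically dominated by $\mathrm{Bin}(N',\min\{1,N'/M\})$. The $2r$th moment of this binomial is at most $C(\lambda+\lambda^{2r})$, where $\lambda=N'^2/M$. Since $\mathbb EN'^p\le C_pN^p$ and $M=N^3$, we get $\mathbb E\tau^{2r}\le C/N$.

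The strata are independent given the covariates. The KL divergence between the full data laws under $\Pi_1$ and $\Pi_2$ is therefore at most $CK\rho^2/N\to0$.

**Step 4: The targets differ.** The variable $\Psi$ depends only on the parameters of the roots. Given these, $\prod_jH_j$ has mean zero, because some tree has another vertex. So $\Psi$ has the same law under $G_0$ and $G_1$, with mean zero. Under $G_2$, its mean is $\rho\,48^{-r}$.

In all three cases $|\Psi|\le1$, and its variance tends to $48^{-r}$. Put $a=4^{-|S|}48^{-r}$. The central limit theorem gives
$$\sqrt K\psi\rightsquigarrow N(0,48^{-r})\ \text{ under }\Pi_1,\qquad\sqrt K\psi\rightsquigarrow N(a,48^{-r})\ \text{ under }\Pi_2.$$

For any estimator, let $e_i$ be the probability under $\Pi_i$ that $\sqrt K|\hat\psi-\psi|\ge a/4$. By Step 3, the event $\{\sqrt K\hat\psi>a/2\}$ has asymptotically the same probability under $\Pi_1$ and $\Pi_2$. Hence
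$$e_1+e_2\ge\Pi_2\big(\sqrt K\psi>3a/4\big)-\Pi_1\big(\sqrt K\psi>a/4\big)-o(1)\ge c>0$$
for large $N$.

Also, $\mathbb E_0(d\Pi_2/d\Pi_0)^2\le(1+\rho^2)^K\le3$, so $e_2\le\sqrt{3e_0}$ by Cauchy–Schwarz. It follows that $(e_0+e_1)/2$ is bounded away from zero.

Under the IM prior of Step 2, every estimator thus errs, with probability bounded away from zero, by a multiple of
$$K^{-1/2}=n^{-1/2+1/(2+12r(|S|-1))}.$$
Since $2+12r(|S|-1)<12d^2$, the first reduction with $N=2^\ell$ completes the proof. ∎

#### Proof of part (b)

We use moment matching, a standard device in lower bounds for functionals (see Robins et al., 2009; Wu & Yang, 2016).

**Lemma 3.** *Let $g$ be a fair sign, and let $\pi$ be independent and uniform on $[1/4,3/4]$. For each integer $L\ge 1$, there is a function $h(g,\pi)$ with $|h|\le1$ and $c_L:=\mathbb E[gh]>0$ that has the following property. Fix $m,\gamma$ with $|m|+|\gamma|\le 1$. Let $\Lambda$ be the likelihood of at most $L$ pairs $(A,Y)$, where $A\sim\mathrm{Bernoulli}(\pi)$ and $Y$ is a sign with mean $A(m+\gamma g)$. Then $\mathbb E[h\Lambda]=0$.*

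*Proof.* Let $\lambda(\pi)$ be the component of the constant function $1$ orthogonal to $\pi,\dots,\pi^L$, rescaled so that $|\lambda|\le1$. Then $\mathbb E\lambda>0$. Put $h=g\lambda(\pi)$. The part of $\Lambda$ that is odd in $g$ equals $g$ times a polynomial in $\pi$. This polynomial has degree at most $L$ and no constant term, so it is orthogonal to $\lambda$. ∎

We also use a union bound. If $n$ rows fall uniformly into at least $n^{1+\varepsilon}$ cells and $L>1/\varepsilon$, then some cell receives more than $L$ rows with probability at most $n^{1-L\varepsilon}\to0$.

**The prior.** Let $K=\lceil n^{1/2}\rceil$, $M=\lceil n^{1/2+\varepsilon}\rceil$, and $L>1/\varepsilon$. Let $X$ be uniform on $[K]$. The vertex $W$ takes values in $[0,1]$ with Lebesgue reference measure. Only its cell $w$ among $M$ equal cells matters.

The mechanism of $Y_2$ draws one fair sign $b$. Given $b$, the following are drawn independently in each stratum $X=k$.

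- The hidden parent of $W$ and $Y_2$ stores fair signs $g_1,\dots,g_M$, with average $\bar g$.
- The hidden parent of $A$ and $Y_2$ stores $\pi_1,\dots,\pi_M$, uniform on $[1/4,3/4]$.
- The mechanism of $Y_1$ draws $m$ from a density $\omega$ that is supported in $[-1/4,1/4]$ and has a Lipschitz square root on $\mathbb R$.
- Using its private randomness, the mechanism of $Y_2$ forms a sign $\zeta$ with conditional mean $b\Phi$, where
$$\Phi=\tfrac12\operatorname{Im}\prod_{w\le M}\big(1+\mathrm i\,M^{-1/2}h(g_w,\pi_w)\big),\qquad|\Phi|\le\sqrt e/2<1.$$

The hidden parent of $W$ and $Y_1$ is a fair sign $U$, drawn afresh for each row. Within a row:

- $W$ has density $1+U(g_w-\bar g)/4$ on cell $w$;
- $A$ is $\mathrm{Bernoulli}(\pi_w)$;
- $Y_1$ and $Y_2$ are signs with means $A(m+U/4)$ and $\zeta/2$.

This is an IM prior.

Put $m^*=m-\bar g/16$. After averaging over $U$, the variable $W$ is uniform and $Y_1$ has conditional mean $A(m^*+g_w/16)$. The target is
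$$\frac1{2K}\sum_km_k\zeta_k=\frac1{2K}\sum_km_k^*\zeta_k+\Xi,\qquad\Xi=\frac1{32K}\sum_k\bar g_k\zeta_k.$$
Since $\mathbb E[\bar g\,\Phi]=c_L/(2\sqrt M)$, the variable $\Xi$ has conditional mean $bc_L/(64\sqrt M)$ given $b$. Its conditional variance is at most $1/(KM)$. So $b\,\Xi\ge c_L/(128\sqrt M)$ with probability tending to one.

**The sign $b$ is hidden.** Modify the prior by drawing $m_k^*$, instead of $m_k$, independently from $\omega$. This does not change the law of $(b,\Xi)$. The squared Hellinger distance between the two priors is at most $C\sum_k\mathbb E\bar g_k^2=CK/M\to0$. We may therefore work with the modified prior.

Condition on the cells $(k,w)$ of all rows, which are uniform and independent of the parameters. With probability tending to one, no cell has more than $L$ rows.

On this event, let $\Lambda=\prod_w\Lambda_w$ be the likelihood of the pairs $(A,Y_1)$ in one stratum, given $m^*$. Lemma 3 gives
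$$\mathbb E_{g,\pi}[\Phi\Lambda]=\tfrac12\operatorname{Im}\prod_w\mathbb E\Lambda_w=0.$$
The sign $b$ enters the joint law only through the factors $1+b\zeta\Phi$. Hence it is independent of $(\mathcal D_n,m^*,\zeta)$.

For any estimator, it follows that $b\big(\hat\psi-\frac1{2K}\sum_km_k^*\zeta_k\big)\le0$ with probability at least $1/2-o(1)$. Therefore
$$|\hat\psi-\psi|\ge c_L/(128\sqrt M)\ge c\,n^{-1/4-\varepsilon/2}$$
with probability at least $1/2-o(1)$. The first reduction with $n_\ell=2^\ell$ completes the proof. ∎

#### Proof of part (c)

This is the construction of Shpitser & Pearl (2006), with added noise. Let $S$ be a hedge over a district $R$ of $Y^*$. Replacing $S$ by $S\cup R$, we may assume $R\subseteq S$. Since $S$ is connected and larger than $R$, it has a vertex outside $Y^*$. The path from that vertex to $R$ shows that $S$ meets $A$.

Let each $v\in S\setminus R$ select a child in $S$, and define $\mathrm{in}(v)$ as before. Consider two models.

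1. Put fresh hidden fair signs $U_e$ on the edges of a spanning tree of $S$. For $v\in S$, give $s_v$ the mean $\frac12\prod_{e\ni v}U_e\prod_{p\in\mathrm{in}(v)}s_p$.
2. Put such signs on a spanning tree of $R$. For $v\in R$, give $s_v$ the mean $2^{-|S|/|R|}\prod_{e\ni v}U_e$.

Expanding the products and averaging over $U$ gives the same observed density in both models, namely $1+2^{-|S|}\prod_{v\in R}s_v$. After randomizing $A$, the mean of $\prod_{v\in R}s_v$ is $0$ in the first model and $2^{-|S|}$ in the second.

Let every node choose independently between its two mechanisms. This IM prior gives positive mass to both models, which no estimator can distinguish. ∎

### A.4 Proof of Theorem 3

**The influence function.** Write $\mathbb E^T$ for expectation under $P_\theta^T$. In case (R3), let $\mathcal F_0=\sigma(X,Z_{V\setminus T})$. Let $\mathcal F_v$ and $\mathcal F_{v-}$ be generated by $\mathcal F_0$ together with the variables in $T_{\le v}$ and $T_{<v}$, respectively. Define the orthogonal projections
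$$\mathsf M_ig=\sum_{v\in T_i}\big(\mathbb E^T[g\mid\mathcal F_v]-\mathbb E^T[g\mid\mathcal F_{v-}]\big).$$
For a hedge-free pair and bounded $f$, define recursively
$$\phi^{T,B}[f]=\begin{cases}f-\mathbb E^B[f\mid X]&\text{(R1)},\\[2pt] \int\phi^{T',B}[f]\,d\nu_{T\setminus T'}&\text{(R2)},\\[2pt] \sum_i\mathsf M_ig_i,\quad\text{where }g_i=\phi^{T_i,B_i}[f_i]/O_i&\text{(R3)}.\end{cases} \tag{6}$$
By induction, this function is computed from $Q_T$, is bounded by $C\|f\|_\infty$, and has mean zero given $X$. With $h_\theta(x)=\int fQ_{Y^*}\,d\nu$, set
$$\phi_\theta=\phi^{V,Y^*}[f]+h_\theta(X)-\psi(\theta). \tag{7}$$

To verify that this is an influence function, first fix $P_X$. Take a submodel along which $\log Q_T$ is differentiable in the supremum norm, with score $s$. We claim that $\langle f,Q_B\rangle$ has derivative $\mathbb E^T[\phi^{T,B}[f]\,s]$.

- In case (R1), this follows from $\mathbb E^T[s\mid X]=0$.
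- In case (R2), the score of $Q_{T'}$ is the conditional mean of $s$ given the coordinates outside $T\setminus T'$. The claim follows from (F1) and induction.
- In case (R3), the score of $Q_{T_i}$ is $\mathsf M_is$, by (F3). The product rule and induction give the derivative $\sum_i\mathbb E^T[g_i\,\mathsf M_is]=\sum_i\mathbb E^T[(\mathsf M_ig_i)\,s]$.

The term $h_\theta(X)-\psi(\theta)$ in (7) accounts for variation of $P_X$.

Call a sequence $L_n(\theta,\mathcal D_n)$ *recoverable* if $n\,\mathbb E\operatorname{Var}(L_n\mid\mathcal D_n)\to0$. Equivalently, some estimator approximates it with $L_2$-error $o(n^{-1/2})$. Sums of recoverable sequences are recoverable.

**Lemma 4.** *Fix $P_X$, let the rows come from $P_\theta^T$, and suppose that $\kappa\le Q_T\le1/\kappa$. Let $g_\theta$ be uniformly bounded and determined by $P_\theta^T$. If $P_{\tilde\theta}^Tg_\theta=0$ for all $\theta,\tilde\theta$ in a set of prior probability one, then $P_ng_\theta$ is recoverable.*

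*Proof.* Split the rows into two halves. Let $\bar g$ be the posterior mean of $g_\theta$ given one half. An infinite sample determines $P_\theta^T$, so martingale convergence gives $\mathbb E\|\bar g-g_\theta\|^2\to0$.

The hypothesis gives $P_\theta^T(\bar g-g_\theta)=0$. The average of $\bar g-g_\theta$ over the other half therefore has second moment $o(1/n)$. Exchange the halves and combine the two estimators. ∎

**Lemma 5.** *In the setting of Lemma 1, with $q=1$ and bounded $f$, the sequence $L_n=\langle f,Q_B\rangle+P_n\phi^{T,B}[f]$ is recoverable.*

*Proof.* Lemma 1 and the boundedness of the mean-zero function $\phi^{T,B}[f]$ give
$$n\,\mathbb E\operatorname{Var}(L_n\mid\mathcal D_n)\le C\|f\|_\infty^2, \tag{8}$$
uniformly over priors. We use induction on $|T|$.

*Case (R1).* Here $L_n=P_nf-P_n(\mathbb E^B[f\mid X]-\mathbb E^Bf)$. Lemma 4 applies to the second term because $P_X$ is fixed.

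*Case (R2).* Apply the estimator for $T'$ to the rows converted by (F1). Average it over the fresh coordinates and use Jensen's inequality.

*Case (R3).* The posterior is a product over blocks. The Efron–Stein inequality therefore gives
$$\mathbb E\operatorname{Var}(L_n\mid\mathcal D_n)\le\sum_i\mathbb E\operatorname{Var}(L_n\mid\mathcal D_n,\theta_{-i}).$$
By (8) and dominated convergence, it suffices to prove recoverability when $\theta_{-i}$ is fixed.

Put $\varphi=\phi^{T_i,B_i}[f_i]$ and $c=\kappa^{2d}$. Thinning leaves $N\sim\mathrm{Bin}(n,c)$ rows from $P_\theta^{T_i}$, and $N$ is independent of $\theta$. By induction, these rows estimate
$$\langle f,Q_B\rangle+N^{-1}\sum_{\text{kept}}\varphi(Z_t)$$
with $L_2$-error $o(n^{-1/2})$. The event $N=0$ is exponentially rare and can be ignored. Replacing $N^{-1}$ by $(nc)^{-1}$ costs $O(1/n)$ in $L_2$. Averaging over the thinning coins then shows that $\langle f,Q_B\rangle+P_ng_i$ is recoverable.

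It remains to treat the sample mean of
$$\phi^{T,B}[f]-g_i=\sum_{l\ne i}\mathsf M_l(g_l-g_i)-\mathbb E^T[g_i\mid\mathcal F_0].$$
The terms of the sum are martingale differences for conditional densities $q_v$ with $v\notin T_i$. By (F3), these densities are determined by $\theta_{-i}$. The last term is a function of variables whose law is fixed, and its mean is $\mathbb E^Tg_i=\mathbb E^{T_i}\varphi=0$. The displayed function thus has mean zero whichever value of block $i$ generates the row. Lemma 4 applies. ∎

**Proof of part (a).** Let $L_n(\theta)=\psi(\theta)+P_n\phi_\theta$. By (7), this quantity does not involve $P_X$, so revealing $P_X$ does not change its posterior variance. For fixed $P_X$, it is recoverable by Lemma 5 and by Lemma 4 applied to $h_\theta-\psi(\theta)$. Dominated convergence gives
$$n\,\mathbb E\big(L_n(\theta')-L_n(\theta)\big)^2\to0.$$
Now decompose
$$\tilde\psi-\psi(\theta)-P_n\phi_\theta=\big(L_n(\theta')-L_n(\theta)\big)+(\mathrm{BB}_n-P_n)(\phi_{\theta'}-\phi_\theta)+(\mathrm{BB}_n-P_n)\phi_\theta.$$
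By the Dirichlet variance formula, $n$ times the second moment of the middle term is at most
$$\mathbb E\,P_n(\phi_{\theta'}-\phi_\theta)^2=2\,\mathbb E\operatorname{Var}\big(\phi_\theta(Z_1)\mid\mathcal D_n\big).$$
This tends to zero by martingale convergence, because $Z_2,Z_3,\dots$ determine $\phi_\theta$ up to a $P_\theta$-null set.

For every $\theta$, the conditional law of $\sqrt n(\mathrm{BB}_n-P_n)\phi_\theta$ converges almost surely to $N(0,P_\theta\phi_\theta^2)$. This is the central limit theorem for the Bayesian bootstrap mean of bounded i.i.d. variables (Lo, 1987). Since $d_{\mathrm{BL}}$ is bounded, (3) follows. ∎

**Proof of part (b).** Under (3), the sequence $\sqrt n(\tilde\psi-\psi(\theta))$ would be tight under the joint law. This contradicts Theorem 2(a), whose proof allows randomized estimators. ∎

### A.5 Proof of Theorem 4

**Part (a).** Theorem 1(a) and Jensen's inequality give $\int\exp(nr_n/C)\,d\Pi\le2$. The first claim follows from the Donsker–Varadhan inequality
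$$\int g\,d\check\Pi\le\mathrm{KL}(\check\Pi\|\Pi)+\log\int e^g\,d\Pi.$$
The second follows from Markov's inequality.

**Part (b).** Let $M=\lceil n^{1+\varepsilon}\rceil$, $L>1/\varepsilon$, and $\delta=\sqrt{J/M}\le1$. Let $X$ be uniform on $[M]$, let $A\sim\mathrm{Bernoulli}(\pi_X)$, and let $Y$ be a sign with mean $Ag_X/2$.

Under $\Pi$, the pairs $(g_x,\pi_x)$ are i.i.d. as in Lemma 3. Under $\check\Pi$, draw a fair sign $b$ and tilt each pair by the density $1+b\delta h(g_x,\pi_x)$. By convexity, $\mathrm{KL}(\check\Pi\|\Pi)\le M\delta^2=J$.

With probability tending to one, no cell has more than $L$ rows. On this event, Lemma 3 shows that the data are independent of $b$. Hence every estimator satisfies $b\hat\psi\le0$ with probability at least $1/2-o(1)$.

Given $b$, the ATE $\bar g/2$ has mean $b\delta c_L/2$ and variance at most $1/(4M)$. By Chebyshev's inequality, $b\bar g/2\ge\delta c_L/4$ with probability at least $1-4/(Jc_L^2)$.

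For $J\ge J_0:=32/c_L^2$ and large $n$, the error is therefore at least $\delta c_L/4$ with probability at least $1/4$. The mean squared error is at least $c_L^2J/(64M)$. ∎
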